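# THE PRICE OF INCIDENTAL PARAMETERS IN SHORT PANELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment functions that are Neyman-orthogonal to order $q$ deliver valid inference in fixed-effect likelihood models when the number of periods $T$ grows with the number of units $N$. We keep $T$ fixed and let $q$ grow instead. In almost every analytic likelihood model with $k$ fixed effects per unit and infinitely many possible outcomes, the log-variance of an orthogonalized function is of order $q^{k/T}$. The bias can be made to decay geometrically in $q$, without estimating the fixed effects. This determines the minimax rate for common parameters and for average effects. If $T>k$, the rate is $N^{-1/2}\exp\{(\log N)^{k/T+o(1)}\}$. It is attained by an asymptotically normal estimator, uniformly over parameters, covariates, and fixed effects. If $T\le k$, the rate is $\exp\{-(\log N)^{T/k+o(1)}\}$ and falls short of $N^{-1/2}$ by at least a power of $N$.

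## 1 Introduction

Since Neyman and Scott (1948) it has been known that maximum likelihood is generally inconsistent in short panels with fixed effects. Consistency can often be restored (Kiefer and Wolfowitz, 1956), but little is known about the attainable precision. Root-$N$ estimators are available when the fixed effects can be differenced out (Bonhomme, 2012), which need not be possible (Chamberlain, 2010). Otherwise, the usual response is to let $T$ grow and correct the bias (Hahn and Newey, 2004; Dhaene and Jochmans, 2015).

Bonhomme, Jochmans and Weidner (2024), henceforth BJW, construct moment functions that are orthogonal to the fixed effects to any order $q$, in the sense of Mackey, Syrgkanis and Zadik (2018). Their construction extends the projected score of Small and McLeish (1989) and Waterman and Lindsay (1996). Their theory holds $q$ fixed and requires $N=o(T^q)$. They also show by example that the variance can either converge or diverge as $q$ increases. This raises two questions. How fast does the variance typically grow? And can a large $q$ take the place of a large $T$?

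We answer both questions for almost every analytic likelihood. With $k$ fixed effects per unit, the variance lies between $\exp(cq^{k/T})$ and $\exp(Cq^{k/T})$. When $T>k$ this growth is slower than the geometric decay of the bias, so an order $q\asymp\log N$ removes the bias at a cost of only $N^{o(1)}$ in variance. With a scalar fixed effect, two periods then suffice for normal inference at a nearly parametric rate, on common parameters and on all analytic average effects. A lower bound shows that no estimator improves on the exponent $k/T$, and that the order condition $T>k$ is necessary.

"Almost every" refers to prevalence (Hunt, Sauer and Yorke, 1992). The results hold with probability one after an arbitrarily small random perturbation of any given analytic model. They describe what happens in the absence of special structure, and do not settle the rate in a particular named model.

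The closest work is the following. Bonhomme, Jochmans and Weidner (2026) show that, under analyticity, orthogonality to all orders amounts to functional differencing. We find that this limit is typically uninformative, although the functions of order $\log N$ retain enough information for nearly parametric rates. Bonhomme, Jochmans, Newey and Weidner (2026) extend finite-order orthogonality to moment-condition models. Dhaene and Weidner (2023) and Beyhum, Dhaene, Pakel and Weidner (2026) construct approximate moment conditions for discrete outcomes. The latter obtain a bias that is exponentially small in $T$ without estimating fixed effects, but their theory requires $T\to\infty$. For errors-in-variables regression, a particular two-outcome problem, Taupin (2001) and Butucea and Taupin (2008) give upper bounds that range from logarithmic to parametric. To our knowledge, matching fixed-$T$ bounds have not been available for a general class of likelihoods.

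Our proofs borrow two ideas. The first is that products of independent measurements generically multiply rank. It underlies Allman, Matias and Rhodes (2009), and was made quantitative for randomly perturbed finite mixtures by Bhaskara, Charikar, Moitra and Vijayaraghavan (2014). Our matrices consist of convolutions of Taylor coefficients and need a different argument. The second is the duality between approximation and pairs of priors, as in Donoho and Liu (1991), Lepski, Nemirovski and Spokoiny (1999), and Cai and Low (2011).

## 2 Problem statement

### 2.1 Setup

We observe independent outcomes $Y_{it}$, for $i=1,\dots,N$ and $t=1,\dots,T$, with $T$ fixed. The density of $Y_{it}$ with respect to a probability measure $\pi$ is $f(y\mid x_{it};\theta,\eta_i)$, where $f$ is known. For some $\rho\in(0,1)$,
$$
x_{it}\in\mathcal X=[-\rho,\rho]^d,\qquad \theta\in\Theta=[-\rho,\rho]^s,\qquad \eta_i\in H=[-\rho,\rho]^k .
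$$
Here $s,k\ge1$, and $d=0$ is allowed. The covariates and the fixed effects are arbitrary constants. We write $Y_i$ and $x_i$ for the histories of unit $i$, and $\ell$ for the product of its $T$ densities.

For a real power series $g$, let $\|g\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it does not increase when some arguments are fixed in $[-\rho,\rho]$. Up to a constant, it bounds the derivatives of any fixed order on the boxes above. We use $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the norm of $L^2(\pi^T)$. The positive constants $c$ and $C$ may depend on the model and the target, and may change between occurrences.

**Assumption 1.**

*(i) The functions $e_0=1,e_1,e_2,\dots$ are orthonormal in $L^2(\pi)$, and $\sup|e_j|\le CR^j$ for some $R>1$.*

*(ii) For a sequence of power series $m=(m_1,m_2,\dots)$ with $\|m\|=\sum_j\|m_j\|<\infty$,*
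$$
f(y\mid x;\theta,\eta)=1+\sum_{j\ge1}R^{-j}m_j(x;\theta,\eta)\,e_j(y).\tag{2.1}
$$

*(iii) The density $f$ is bounded away from zero.*

We hold $\pi$, the $e_j$, and $R$ fixed, and identify a model with $m$. The models satisfying (iii) form a non-empty open set. Part (i) requires infinitely many possible outcomes, so binary choice is excluded. The statistics $\varphi_j=R^je_j$ satisfy
$$
\mathbb E_{\theta,\eta}\,\varphi_j(Y_{it})=m_j(x_{it};\theta,\eta),\qquad |\varphi_j|\le CR^{2j}.\tag{2.2}
$$

**Example: analytic densities.** Take any density that is positive and real-analytic on a compact box in $(y,x,\theta,\eta)$. It extends holomorphically to a neighborhood of a product of thin ellipses. Relabel each coordinate of $(x,\theta,\eta)$ by the symmetric conformal map from its ellipse onto the unit disc. The Legendre coefficients in $y$ decay geometrically, so Assumption 1 holds with $\pi$ uniform and $R$ close to one.

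The target parameter is
$$
\mu=\frac1N\sum_{i=1}^Nh(x_i;\theta,\eta_i),
$$
where $h$ is known, $\|h\|<\infty$, and $h$ is not a function of the covariates alone. This covers the components of $\theta$, average marginal effects, and counterfactual means.

### 2.2 Almost every model

Take any $m^0$ with $\|m^0\|<\infty$ and any $\tau>0$. With $a$ ranging over multi-indices, define
$$
m_j=m_j^0+\tau\sum_a\frac{\xi_{ja}}{(j+|a|_1)^{\kappa}}\,(x,\theta,\eta)^a,\qquad \kappa=d+s+k+2,\tag{2.3}
$$
where the $\xi_{ja}$ are independent and uniform on $[-1,1]$. Then $\|m-m^0\|\le C\tau$ for every realization.

**Definition 1.** *A property holds for almost every model if, for every $m^0$ and $\tau$, the probability that (2.3) satisfies Assumption 1 and lacks the property is zero.*

The exceptional models thus form a shy set in the sense of Hunt, Sauer and Yorke (1992). In particular, they contain no open set. The perturbation only serves to measure the size of a set of models. The researcher knows $m$, and $m$ does not change with $N$.

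## 3 The cost of higher-order orthogonality

### 3.1 Main result

Fix a covariate history $x\in\mathcal X^T$ and a value $\theta_0$. Let $w_q$ stack the functions $\partial_\eta^\alpha\ell/\ell$, and let $b_q$ stack the derivatives $\partial^\alpha_\eta h$, for $1\le|\alpha|_1\le q$. Evaluate both at $(\theta_0,0)$, and let $\Sigma_q$ be the variance of $w_q$ there. Applied to the moment function $h-\mu$, Theorem 1 of BJW gives
$$
u_q^*=h(x;\theta_0,0)-\mu+b_q^\top\Sigma_q^{-1}w_q .
$$
Its variance is $V_q=b_q^\top\Sigma_q^{-1}b_q$, the bound of Bhattacharyya (1946). All proofs are in the Appendix.

**Theorem 1.** *Fix $x$ and $\theta_0$, and suppose that $h(x;\theta_0,\cdot)$ is not constant. The following hold for almost every model.*

*(i) For all large $q$, the matrix $\Sigma_q$ is invertible and*
$$
\exp(c\,q^{k/T})\le V_q\le\exp(C\,q^{k/T}).
$$

*(ii) If $F\in L^2(\pi^T)$ has $\mathbb E_{\theta_0,\eta}F=0$ for all $\eta\in H$, then $\mathbb E_{\theta,\eta}F=0$ for all $\theta$ and $\eta$.*

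Part (ii) says that functional differencing typically produces no informative moment, however large $T$ is. Part (i) says that the cost of approaching it is subexponential in $q$ exactly when $T>k$.

### 3.2 Intuition and discussion

Orthogonality to order $q$ imposes about $q^k$ linear restrictions. Products of the first $p$ statistics $\varphi_j$, one from each period, provide $p^T$ free coefficients and have variance at most $e^{Cp}$. Counting equations suggests $p\asymp q^{k/T}$. The resulting function has a bias of about $\rho^q$ on all of $H$, so it can be evaluated at $\eta=0$ for every unit. The estimation error should then be about
$$
\rho^q+N^{-1/2}\exp(Cq^{k/T}).
$$

The difficulty is that the linear system may be nearly singular. A lower bound on its determinant controls most singular values but not the smallest ones. We remove the remaining directions in successive rounds, each of which uses coefficients in (2.3) that have not been used before. For the upper bound, the new coefficients come from further basis functions. For the lower bound, they come from higher powers of $\eta$.

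## 4 Estimation with a growing order of orthogonality

### 4.1 A useful lemma

Let $[g]$ be the vector of Taylor coefficients of $g(\theta,\eta)$ at a point $(\vartheta,0)$, with exponents in a set $\mathcal A$. We use two versions.

- In the *local* version, $\mathcal A=\{0,\dots,3\}^s\times\{0,\dots,q\}^k$, the point $\vartheta\in\Theta$ is arbitrary, and $\nu=k$.
- In the *global* version, $\mathcal A=\{0,\dots,q\}^{s+k}$, $\vartheta=0$, and $\nu=s+k$.

For $\mathbf j=(j_1,\dots,j_T)$, let $m_{\mathbf j}=\prod_tm_{j_t}(x_t;\cdot,\cdot)$. Consider the linear system
$$
\sum_{\mathbf j\in\{1,\dots,p\}^T}\beta_{\mathbf j}\,[m_{\mathbf j}]=[h(x;\cdot,\cdot)].\tag{4.1}
$$

**Lemma 1.** *In either version, the following hold for almost every model and all large $q$.*

*(i) Let $p=\lceil Cq^{\nu/T}\log^2q\rceil$ and $\Gamma_q=\exp(C\log^2q)$. For all $x$, $\vartheta$, and $h$, the system (4.1) is solvable, and its solution of least Euclidean norm satisfies $\sum_{\mathbf j}|\beta_{\mathbf j}|\le\Gamma_q\|h\|$.*

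*(ii) For a prescribed $(x,\vartheta)$, the same is true with $p=\lceil Cq^{\nu/T}\rceil$ and with $e^p$ in place of $\Gamma_q$.*

With the solution in (i), define
$$
\psi_h(y;x,\vartheta)=\sum_{\mathbf j}\beta_{\mathbf j}\prod_{t=1}^T\varphi_{j_t}(y_t).
$$
Like that of $u_q^*+\mu$, its mean agrees with $h$ to order $q$ in $\eta$ when $\theta=\vartheta$. It also matches derivatives in $\theta$. After enlarging the constants, we have uniformly in all arguments
$$
|\mathbb E_{\theta,\eta}\psi_h-h(x;\theta,\eta)|\le\Gamma_q\big(\rho^q+|\theta-\vartheta|^4\big),\qquad |\psi_h|\le\exp(Cq^{\nu/T}\log^2q).\tag{4.2}
$$
The term $|\theta-\vartheta|^4$ is absent in the global version.

### 4.2 Estimation

Set
$$
q=\Big\lceil\frac{\log N}{\log(1/\rho)}\Big\rceil\ \text{ if }T>k,\qquad q=\Big\lfloor c\Big(\frac{\log N}{(\log\log N)^2}\Big)^{T/k}\Big\rfloor\ \text{ if }T\le k,
$$
with $c$ small enough that the local functions are bounded by $N^{1/50}$ for large $N$. Set aside $1+\lceil\log N\rceil$ folds of $\lceil N^{1/3}\rceil$ units each. Let $\psi_\theta$ stack the functions $\psi_h$ for $h=\theta_1,\dots,\theta_s$.

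1. On the first fold, average the global $\psi_\theta$ of order $q_0=\lfloor(\log N)^{1/(2s+2k)}\rfloor$, and project the result on $\Theta$.
2. On each further fold, average the local $\psi_\theta$ of order $q$, with $\vartheta$ equal to the previous estimate, and project on $\Theta$. Call the last estimate $\widetilde\theta$.
3. On the remaining $N'$ units, let $\widehat\mu$ and $\widehat\sigma^2$ be the sample mean and variance of the local functions $\psi_h(Y_i;x_i,\widetilde\theta)$.

No fixed effect is estimated, and no time series is split.

## 5 Asymptotic properties

Define the minimax radius $r_N$ as the infimum of all $r$ for which some estimator $\check\mu$ satisfies
$$
\mathbb P(|\check\mu-\mu|\le r)\ge0.95
$$
for all $\theta$, all covariates, and all fixed effects.

**Theorem 2.** *Fix $h$. For almost every model and all large $N$, the following hold.*

*(i) If $T>k$,*
$$
N^{-1/2}\exp\{c(\log N)^{k/T}\}\le r_N\le N^{-1/2}\exp\{C(\log N)^{k/T}(\log\log N)^2\}.
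$$

*(ii) If $T=k$,*
$$
N^{-1/2+c}\le r_N\le\exp\{-c\log N/(\log\log N)^2\}.
$$

*(iii) If $T<k$,*
$$
\exp\{-C(\log N)^{T/k}\}\le r_N\le\exp\{-c(\log N)^{T/k}/(\log\log N)^2\}.
$$

*The estimator $\widehat\mu$ attains the upper bounds, outside a set of models that does not depend on $h$.*

No identification or rank condition is assumed. In case (i), the loss relative to the parametric rate exceeds every power of $\log N$ and is smaller than every power of $N$. Conventional inference remains valid in that case.

**Theorem 3.** *Let $T>k$. Suppose that there is no $(x,\theta)$ at which the gradient of $h$ in $(\theta,\eta)$ vanishes for all $\eta\in H$. Let $\sigma_N^2/N'$ be the variance of $\widehat\mu$ given $\widetilde\theta$. For almost every model,*
$$
\frac{\sqrt{N'}\,(\widehat\mu-\mu)}{\sigma_N}\overset{d}{\to}\mathcal N(0,1),
$$
*uniformly over $\theta$, the covariates, and the fixed effects. The interval $\widehat\mu\pm z_{0.975}\,\widehat\sigma/\sqrt{N'}$ has uniform asymptotic coverage of at least $0.95$, with equality if $h$ depends only on $\theta$.*

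**Remark 1 (Unbounded and censored outcomes).** The upper bounds in Theorem 2 use the likelihood only through (2.2), for $j\ge1$. It is therefore enough that an expansion like (2.1), with any leading term, holds on one interval of outcomes. One sets $\varphi_j=0$ outside it. Thus the upper bounds also hold after a small random perturbation, on such an interval, of an analytic Gaussian regression, Tobit, or duration model.

## 6 Final remarks

In a typical analytic likelihood, the severity of the incidental parameter problem is governed by the ratio $k/T$. One more period than there are fixed effects reduces it to a subpolynomial factor, and no finite number of periods removes it.

Several questions remain. The bounds in Theorem 2 differ by a factor of order $(\log\log N)^2$ in the exponent, which comes from requiring uniformity in $x$ and $\theta$. Families with a fixed error distribution or an exact index structure are themselves shy, so they need a separate analysis. The same is true of networks with overlapping fixed effects, which our setup does not cover. Finally, the estimator relies on increasingly fine features of a correctly specified likelihood, and we have not studied its behavior in finite samples or under misspecification.

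# APPENDIX

## A Proofs

In Sections A.2 and A.3 the model is drawn from (2.3). Its norm is bounded by a non-random constant. Hence all constants are non-random, and only the thresholds implicit in "large $q$" and "large $p$" depend on the draw.

### A.1 A lemma on random matrices

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $P$ is a polynomial of degree at most $n$, and a subset $E$ of a convex body $V\subset\mathbb R^M$ has relative volume $\delta>0$, then
$$
\sup_V|P|\le(4M/\delta)^n\sup_E|P|.\tag{A.1}
$$

**Lemma 2.** *Let $\Lambda\ge8$. Let $\xi^1,\dots,\xi^J$ be independent, each uniform on a cube $[-1,1]^M$ of dimension $M\le\Lambda$. Let $A_l=A_l(\xi^1,\dots,\xi^l)$ be matrices with $D$ columns and $|A_l|\le\Lambda$ on these cubes. Suppose that, for every value of $\xi^1,\dots,\xi^{l-1}$:*

*(a) the entries of $A_l$ are polynomials of degree at most $T$ in $\xi^l$;*

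*(b) at some real point $\xi^l=\xi^*$ with entries bounded by $\Lambda$, we have $|A_lv|\ge|v|/\Lambda$ for all $v$.*

*If $B>0$ and $D\,(6T\log\Lambda/B)^J<1$, then with probability at least $1-J/\Lambda$,*
$$
|v|\le(2\Lambda e^B)^J\max_l|A_lv|\qquad\text{for all }v\in\mathbb R^D .
$$

**Proof.** Let $W_0=\mathbb R^D$. Let $W_l\subset W_{l-1}$ be spanned by the right singular vectors of $A_l|_{W_{l-1}}$ with singular values below $e^{-B}$.

Condition on $\xi^1,\dots,\xi^{l-1}$. This fixes $W_{l-1}$. Suppose that its dimension $D'$ is positive. The product $P(\xi^l)$ of the $D'$ squared singular values is a Gram determinant, and so a polynomial of degree at most $n=2TD'$. By (b), $P(\xi^*)\ge\Lambda^{-2D'}$.

A univariate polynomial of degree $n$ that is bounded by one on $[-1,1]$ is bounded by $(2\Lambda)^n$ at $\Lambda$. On the line through $0$ and $\xi^*$, this shows that the supremum of $P$ on the cube is at least $\Lambda^{-2D'}(2\Lambda)^{-n}$. By (A.1), with probability at least $1-1/\Lambda$,
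$$
P\ge\Lambda^{-2D'}(8\Lambda^3)^{-n}\ge\Lambda^{-2D'(1+4T)} .
$$
On the other hand, $P\le\Lambda^{2D'}e^{-2B\dim W_l}$. Hence $\dim W_l\le(6T\log\Lambda/B)\,D'$. With probability at least $1-J/\Lambda$ this holds in every round, and then $W_J=\{0\}$.

In that case write $v=v_1+\dots+v_J$, where $v_l\in W_{l-1}$ is orthogonal to $W_l$. Let $S_l=|v_1|+\dots+|v_l|$. The vectors $A_lv_l$ and $A_l(v_{l+1}+\dots+v_J)$ are orthogonal, so
$$
|A_lv|\ge e^{-B}|v_l|-\Lambda S_{l-1}.
$$
Thus $S_l\le(1+\Lambda e^B)S_{l-1}+e^B|A_lv|$. Iterating this bound and using $|v|\le S_J$ completes the proof. ∎

### A.2 Proof of Lemma 1 and of (4.2)

Let $\mathbf M(x,\vartheta)$ be the matrix with rows $[m_{\mathbf j}]^\top$, for $\mathbf j\in\{1,\dots,p\}^T$. If
$$
|v|\le\Gamma\,|\mathbf Mv|\quad\text{for all }v,\tag{A.2}
$$
then (4.1) is solvable, and its least-norm solution has $|\beta|\le\Gamma\,|[h]|$. Passing to the norms in the lemma costs a power of $q$. It therefore suffices to prove (A.2). We will always have $p\le q^{\nu+1}$ for large $q$.

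*One round.* Fix $(x,\vartheta)$, and let $K=\lceil(q+1)^{1/T}\rceil$. For $a\in\mathcal A$, expand in base $K$ the $\nu$ coordinates that range up to $q$. This gives
$$
a=a_1+\dots+a_T,
$$
where $a_t$ is $K^{t-1}$ times the vector of $t$-th digits. In the local version, include the exponent of $\theta$ in $a_1$. Each $a_t$ takes at most $4^sK^\nu$ values.

To each pair $(t,a_t)$ assign its own index $j(t,a_t)$, not used in any other round. A round uses at most $Cq^{\nu/T}$ indices. Its matrix $A_l$ is the square submatrix of $\mathbf M$ with rows
$$
\Big[\prod_t m_{j(t,a_t)}(x_t;\cdot,\cdot)\Big]^\top,\qquad a\in\mathcal A .
$$
Its variables $\xi^l$ are the coefficients in (2.3) that belong to these indices and multiply monomials in $(\theta,\eta)$ with exponents in $\mathcal A$. We condition on all coefficients that belong to no round. Condition (a) of Lemma 2 then holds.

For (b), write $z=(\theta-\vartheta,\eta)$, and choose $\xi^*$ so that its contribution to $m_{j(t,a_t)}$ is $\lambda z^{a_t}$, with $\lambda\ge1$. The remainder of that series has bounded norm, as does $z^{a_t}$. Since $\prod_tz^{a_t}=z^a$, the matrix $A_l$ differs from $\lambda^TI$ by at most $C\lambda^{T-1}$ in each entry. If $\lambda$ is a large multiple of the cardinality $D$ of $\mathcal A$, its smallest singular value is at least one. The entries of $\xi^*$ are at most $C\lambda(p+q)^\kappa/\tau$.

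Lemma 2 therefore applies with $\Lambda=q^{C_0}$, where $C_0\ge2$ depends neither on $(x,\vartheta)$ nor on the number of rounds.

*Part (ii).* Take $B=q^{\nu/(2T)}$ and $J=2T+1$. As $D\le Cq^\nu$, the condition on $B$ holds for large $q$. We obtain (A.2) with $\Gamma=\exp(Cq^{\nu/(2T)})$, using $Cq^{\nu/T}$ indices. The failure probabilities $J/\Lambda$ are summable in $q$, so the Borel–Cantelli lemma gives the claim.

*Part (i).* Take $B=12T\log\Lambda$ and $J=\lfloor\log_2D\rfloor+1$. With probability at least $1-1/q$, (A.2) holds at $(x,\vartheta)$ with $\Gamma=\exp(C_1\log^2q)$. Repeat this construction $\lceil C_2\log q\rceil$ times with disjoint sets of indices. The repetitions are independent, so (A.2) fails with probability at most $\exp(-C_2\log^2q)$. In total we use $Cq^{\nu/T}\log^2q$ indices.

The matrix $\mathbf M$ is Lipschitz in $(x,\vartheta)$ with constant $q^C$. Thus, if (A.2) holds on a grid of mesh $q^{-C}/(2\Gamma)$, it holds everywhere with $2\Gamma$. The grid has at most $\exp(C_3\log^2q)$ points, where $C_3$ does not depend on $C_2$. Take $C_2=C_3+1$, and apply the union bound and the Borel–Cantelli lemma.

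*The bounds (4.2).* By (2.2) and independence across periods, the bias is $g=\sum_{\mathbf j}\beta_{\mathbf j}m_{\mathbf j}-h$. It satisfies $[g]=0$ and $\|g\|\le C\Gamma_q$. In the global version, all its monomials have degree above $q$, so $|g|\le\rho^q\|g\|$.

In the local version, write $g=\sum_\alpha g_\alpha(\theta)\eta^\alpha$. The terms with $|\alpha|_1>q$ contribute at most $\rho^q\|g\|$. Every other $g_\alpha$ vanishes at $\vartheta$ together with its derivatives up to order three, so $|g_\alpha(\theta)|\le C\|g_\alpha\|\,|\theta-\vartheta|^4$. Summing over $\alpha$ gives the first bound. The second follows from $|\psi_h|\le C\Gamma_qR^{2Tp}$. ∎

### A.3 A converse inequality

Fix $x\in\mathcal X^T$ and $\theta_0$. For $F\in L^2(\pi^T)$, let $\bar F(\theta,\eta)=\mathbb E_{\theta,\eta}F$. Let $G$ be the uniform distribution on $H$.

**Lemma 3.** *Let $h_0(\eta)$ be non-constant with $\|h_0\|<\infty$. For almost every model and all large $p$, the following holds with $L=\lceil Cp^{T/k}\rceil$ and $B=p^{1/(2k)}$. For all $F\in L^2(\pi^T)$ and $\omega\in\mathbb R$, the series $u=\bar F(\theta_0,\cdot)+\omega h_0=\sum_\alpha u_\alpha\eta^\alpha$ satisfies*
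$$
\|\bar F\|+|\omega|\le e^{CB}\max_{|\alpha|_1\le L}|u_\alpha|+R^{-p/2}\|F\|_2,\tag{A.3}
$$
$$
\|\bar F\|+|\omega|\le e^{CL}\int|u|\,dG+2R^{-p/2}\|F\|_2.\tag{A.4}
$$

**Proof.** List as $g_1,\dots,g_P$ the series $m_j(x';\theta_0,\cdot)$, where $1\le j\le p$ and $x'$ ranges over the distinct values among $x_1,\dots,x_T$. Thus $p\le P\le Tp$. We first show that every polynomial $Q$ of degree at most $T$ in $P$ variables satisfies
$$
\|Q\|+|\omega|\le e^{CB}\max_{|\alpha|_1\le L}\big|(Q(g)+\omega h_0)_\alpha\big|.\tag{A.5}
$$

*Choice of exponents.* For $T\ge2$ and a prime $\varpi$, there are $\varpi$ positive integers below $\varpi^T$ such that different multisets of $T$ of them have different sums (Bose and Chowla, 1962). Hence there are $P$ such integers not exceeding $(2P)^T$. This is also trivially true for $T=1$. The property passes to multisets of any common size below $T$.

Write these integers with $k$ digits in base $K=\lceil(2P)^{T/k}\rceil+1$. Let $n_l=TK(T+1)^{l-1}$. In round $l$, let $a_i\in\mathbb N^k$ be the $i$-th digit vector, with $n_l$ added to its first coordinate. Consider
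$$
a(\gamma)=\sum_i\gamma_ia_i,\qquad\gamma\in\mathbb N^P,\quad|\gamma|_1\le T .
$$
The first coordinate of $a(\gamma)$ lies in $[\,|\gamma|_1n_l,\ (|\gamma|_1+1)n_l)$, so it determines $|\gamma|_1$. The vectors $a(\gamma)$ are therefore all distinct. Their first coordinates are below $n_{l+1}$.

*The matrices.* Fix $\alpha_0\ne0$ with $(h_0)_{\alpha_0}\ne0$. For large $p$ its first coordinate is below $n_1$. Let the columns of $A_l$ hold the Taylor coefficients of the monomials $g^\gamma$ and of $h_0$, at the exponents $a(\gamma)$ and $\alpha_0$. This is a square matrix of size $D\le Cp^T$.

Let $\xi^l$ collect the coefficients in (2.3), for $j\le p$, of the products of some $\eta^{a_i}$ with a monomial of degree below $T$ in the covariates. Different rounds use different variables, and we condition on those that belong to no round. Variables of later rounds multiply a power of $\eta_1$ of at least $n_{l+1}$, so they do not enter $A_l$. Condition (a) of Lemma 2 holds.

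For (b), use polynomial interpolation at the distinct covariate values to choose $\xi^*$ whose contribution to each $g_i$ is $\lambda\eta^{a_i}$. Divide the column of $g^\gamma$ by $\lambda^{|\gamma|_1}$. Up to $C/\lambda$ in each entry, it becomes the unit vector at $a(\gamma)$. These unit vectors and the column of $h_0$ form a matrix with bounded inverse, because that column has bounded norm and a fixed non-zero entry at $\alpha_0$. With $\lambda$ a large multiple of $D$, we get $|A_lv|\ge c|v|$.

Take $J=2kT+1$. All exponents used then have degree at most $Cp^{T/k}$, and Lemma 2 applies with $\Lambda=p^C$. Its condition on $B$ holds because $B^J=p^{T+1/(2k)}$. The Borel–Cantelli lemma gives (A.5), after absorbing powers of $p$ into $e^{CB}$.

*Proof of (A.3).* With $m_0=1$ and $e_{\mathbf j}(y)=\prod_te_{j_t}(y_t)$,
$$
\bar F=\sum_{\mathbf j\in\mathbb N^T}R^{-|\mathbf j|_1}\langle F,e_{\mathbf j}\rangle\,m_{\mathbf j}.
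$$
The terms with $\max_tj_t\le p$ form a polynomial $Q$ of degree at most $T$ in the series $m_j(x';\cdot,\cdot)$. The other terms have total norm at most $CR^{-p}\|F\|_2$. Hence
$$
\|\bar F\|\le C\|Q\|+CR^{-p}\|F\|_2,\qquad\|u-Q(g)-\omega h_0\|\le CR^{-p}\|F\|_2 .
$$
Since $B=o(p)$, (A.3) follows from (A.5).

*Proof of (A.4).* Let $u^{(n)}$ be the Taylor polynomial of $u$ of degree $n\ge L$. Then $\int|u^{(n)}|\,dG\le\int|u|\,dG+\rho^n\|u\|$. Expand $u^{(n)}$ in products of Legendre polynomials in $\eta/\rho$. There are at most $(n+1)^k$ coefficients, each bounded by $(2n+1)^k\int|u^{(n)}|\,dG$.

By Laplace's integral formula, the Legendre polynomial of degree $i$ is bounded at $z\in\mathbb C$ by $(|z|+\sqrt{1+|z|^2})^i\le e^{i|z|}$. Cauchy's estimate on the polydisc of radius $\epsilon<1$ now gives
$$
\max_{|\alpha|_1\le L}|u_\alpha|\le\epsilon^{-L}(2n+1)^{2k}e^{n\epsilon/\rho}\Big(\int|u|\,dG+\rho^n\|u\|\Big).
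$$
Choose $\epsilon$ with $\rho e^{\epsilon/\rho}<1$, and let $n$ be a large multiple of $L$. The right side is then at most $e^{CL}\int|u|\,dG+e^{-L}\|u\|$. Insert this in (A.3). Because $\|u\|\le C(\|\bar F\|+|\omega|)$ and $B=o(L)$, the term in $\|u\|$ is at most half of the left side for large $p$. This gives (A.4). ∎

### A.4 Proof of Theorem 1

Apply the local version of Lemma 1(ii) at $\vartheta=\theta_0$. It yields a function $\psi$ with $|\psi|\le\exp(Cq^{k/T})$ and $\mathbb E_{\theta_0,0}(w_q\psi)=b_q$. By varying $h$ we can obtain any vector on the right, so $\Sigma_q$ is invertible. The projection of $\psi$ on $w_q$ is $b_q^\top\Sigma_q^{-1}w_q$. Hence $V_q\le\operatorname{Var}(\psi)$, which is the upper bound.

For the lower bound, take $F=u_q^*+\mu$, $h_0=h(x;\theta_0,\cdot)$, and $\omega=-1$ in Lemma 3. Then $u_\alpha=0$ for $|\alpha|_1\le q$. Choose $p=\lfloor cq^{k/T}\rfloor$ so that $L\le q$. By (A.3), $\|F\|_2\ge R^{p/2}$. The density $\ell$ is bounded below and the mean of $F$ at $(\theta_0,0)$ is $h_0(0)$, so $V_q\ge cR^p-C$.

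For part (ii), set $\omega=0$ in (A.4) and let $p\to\infty$. ∎

### A.5 Proof of the upper bounds in Theorem 2, and of Theorem 3

For large $N$, every function averaged in Section 4.2 is bounded by $N^{1/50}$. By Chebyshev's inequality, a fold average deviates by more than $N^{-1/7}$ from its mean given the earlier folds with probability at most $CN^{1/25+2/7-1/3}$. The exponent is negative and there are $O(\log N)$ folds. So, with probability tending to one uniformly, no such deviation occurs. We work on that event.

Let $d_l$ be the estimation error for $\theta$ after fold $l=0,1,\dots$. Projection on $\Theta$ does not increase it. By (4.2), with constants absorbed into $\Gamma_q$,
$$
d_0\le\exp\{-(\log N)^c\},\qquad d_{l+1}\le\Gamma_qd_l^4+\delta,\qquad\delta=\Gamma_q\rho^q+N^{-1/7}.
$$
Since $\Gamma_q\le\exp\{C(\log\log N)^2\}$, we have $\Gamma_q\max(d_0,2\delta)^3\le1/2$ for large $N$. By induction, $d_{l+1}\le d_l/2+\delta$. After $\lceil\log N\rceil$ steps, $|\widetilde\theta-\theta|\le3\delta$.

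Omitting the folds changes the average of $h$ by $O(N^{-2/3}\log N)$. Given $\widetilde\theta$, the bias of $\widehat\mu$ is therefore at most
$$
\Gamma_q\big(\rho^q+81\delta^4\big)+CN^{-2/3}\log N.\tag{A.6}
$$
Its standard deviation is at most $N^{-1/2}\exp(Cq^{k/T}\log^2q)$. If $T>k$, then (A.6) is at most $N^{-4/7+o(1)}$, which gives the upper bound in (i). If $T\le k$, the bias and the standard deviation are both $o(\rho^{q/2})$, which gives the upper bounds in (ii) and (iii).

For Theorem 3, we first bound $\sigma_N$ from below. At each $(x,\vartheta)$, some Taylor coefficient of $h$ is non-zero whose exponent $a\neq0$ has degree at most one in $\theta$. By compactness, we may take $a$ in a fixed finite set and the coefficient bounded away from zero. By (4.1), for large $q$ this coefficient equals $\int\psi_h\,\partial^a\ell\,d\pi^T/a!$. The function $\partial^a\ell$ is bounded and integrates to zero, so the variance of $\psi_h$ under $\pi^T$ is at least $c$. As $\ell$ is bounded below, the same holds under every $(\theta,\eta)$. Hence $\sigma_N^2\ge c$.

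Given $\widetilde\theta$, the summands of $\widehat\mu$ are independent and bounded by $N^{o(1)}$, and the bias is $o(N^{-1/2})$. The Berry–Esseen theorem gives the uniform normal limit. By Chebyshev's inequality and (4.2),
$$
\widehat\sigma^2=\sigma_N^2+v_N+o_P(1),
$$
where $v_N\ge0$ is the sample variance of the $h(x_i;\theta,\eta_i)$. It is zero if $h$ depends only on $\theta$. The coverage statement follows. ∎

### A.6 Proof of the lower bounds in Theorem 2

Give all units the same covariate history $x$, and write $\ell_{\theta,\eta}$ for the density of $Y_i$. With $p$ and $L$ as in Lemma 3, set $M=e^{CL}$ and $\epsilon_p=CR^{-p/2}$, with $C$ large. Let $0<\Delta\le1/(2M)$. We construct two hypotheses under which the fixed effects are independent draws from a prior.

*Case 1: $h$ depends on $\eta$.* Choose $(x,\theta_0)$ such that $h_0=h(x;\theta_0,\cdot)$ is not constant. In $L^2(\pi^T)\times\mathbb R$, consider the set
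$$
\Big\{\Big(\int g\,\ell_{\theta_0,\eta}\,dG+v,\ \int g\,h_0\,dG\Big):\ \sup|g|\le M,\ \|v\|_2\le\epsilon_p\Big\}.
$$
It is convex and weakly compact. Its support function at $(F,\omega)$ is
$$
M\int|\bar F(\theta_0,\cdot)+\omega h_0|\,dG+\epsilon_p\|F\|_2,
$$
which is at least $\omega$ by (A.4). By the separation theorem, the set contains $(0,1)$. So some $g$ with $|g|\le M$ has $\int gh_0\,dG=1$ and $\|\int g\,\ell_{\theta_0,\eta}\,dG\|_2\le\epsilon_p$.

Integrating over $y$ shows that $|\int g\,dG|\le\epsilon_p$. Let $\tilde g=g-\int g\,dG$. Then $(1+\Delta\tilde g)G$ is a probability measure for large $p$. We compare $(\theta_0,G)$ with $(\theta_0,(1+\Delta\tilde g)G)$.

*Case 2: $h$ does not depend on $\eta$.* Choose $x$, an interior point $\theta_0$, and a direction in which the derivative of $h(x;\cdot)$ at $\theta_0$ is non-zero. Let $\theta_\Delta$ lie at distance $\Delta$ from $\theta_0$ in that direction, and put
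$$
v_\Delta=\Delta^{-1}\int(\ell_{\theta_\Delta,\eta}-\ell_{\theta_0,\eta})\,dG .
$$
By (A.4), with $h_0=\eta_1$ and $\omega=0$,
$$
\langle F,v_\Delta\rangle\le C\|\bar F\|\le M\int|\bar F(\theta_0,\cdot)|\,dG+\epsilon_p\|F\|_2\qquad\text{for all }F .
$$
The same separation argument gives $g$ with $|g|\le M$ and $\|v_\Delta-\int g\,\ell_{\theta_0,\eta}\,dG\|_2\le\epsilon_p$. Again $|\int g\,dG|\le\epsilon_p$, and we define $\tilde g$ as before. We compare $(\theta_\Delta,G)$ with $(\theta_0,(1+\Delta\tilde g)G)$.

*Conclusion.* In both cases, the prior means of $\mu$ differ by at least $c\Delta$, and its prior standard deviations are $O(N^{-1/2})$. The two marginal densities of $Y_i$ are bounded below and differ by at most $C\Delta\epsilon_p$ in $L^2(\pi^T)$. Their $\chi^2$-divergence is thus at most $C\Delta^2\epsilon_p^2$. Take
$$
\Delta=c\,\min\big\{\exp(-Cp^{T/k}),\ N^{-1/2}R^{p/2}\big\},
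$$
with $c$ small and $C$ large. Then $\Delta\le1/(2M)$, and the two laws of the full sample are within $1/2$ in total variation.

Suppose that $\sqrt N\Delta\to\infty$. An estimator whose $95\%$ radius is a small enough multiple of $\Delta$ would give a test with both error probabilities at most $0.05+o(1)$. This contradicts the total variation bound, so $r_N\ge c\Delta$.

If $T\ge k$, take $p=\lfloor c(\log N)^{k/T}\rfloor$, with $c$ so small that $\exp(-Cp^{T/k})\ge N^{-1/4}$. Then $\Delta\ge N^{-1/2}\exp\{c(\log N)^{k/T}\}$, which proves (i) and (ii). If $T<k$, take $p=\lceil\log N/\log R\rceil$. Then $\Delta\ge\exp\{-C(\log N)^{T/k}\}$, which proves (iii). In each case $\sqrt N\Delta\to\infty$, as required. ∎
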